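\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the limit law of the epoch-normalized periodogram of $I(d)$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ould Haye and Philippe test stationarity by dividing the periodogram of a sample by the average of the periodograms of its epochs. Their main theorem states that this statistic converges to a weighted sum of independent $\chi^2$ variables for every memory parameter $d\in(-1/2,3/2)$. We give a short proof whose only outside limit theorem is Lindeberg's. Each Fourier transform is written as the integral of a partial sum process against a measure of mass zero. One central limit theorem for such integrals then handles the numerators and, by subadditivity, the denominators. No fourth moment of the data is computed, and the theorem is obtained for innovations with finite variance.
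\end{abstract}
\textbf{Keywords:} Long memory, nonstationarity, averaged periodogram, variogram, subadditivity.

\section{Introduction}
An $I(d)$ process is stationary when its memory parameter $d$ lies in $(-1/2,1/2)$, and has only stationary increments when $1/2\le d<3/2$. The V/S test of \citet{GLP} separates these two situations in the time domain. \citet{OHPb}, extending the short memory test of \citet{Gromykov}, do so in the frequency domain. They cut a sample $X_1,\ldots,X_n$ into $m$ epochs of length $\ell$ and consider, for fixed $s\ge1$,
\begin{equation}\label{stat}
Q_{n,m}(s,d)=m^{-2d}\sum_{j=1}^s \frac{I_n(\lambda_j)}{\frac{1}{m}\sum_{h=1}^mI_{n,h}(\lambda'_j)},
\end{equation}
where $\lambda_j=2\pi j/n$, $\lambda'_j=2\pi j/\ell$ and
$$
I_n(\lambda_j)=\frac{1}{2\pi n}\bigg|\sum_{t=1}^nX_te^{\ii t\lambda_j}\bigg|^2,\qquad
I_{n,h}(\lambda_j')=\frac{1}{2\pi \ell}\bigg|\sum_{t=(h-1)\ell+1}^{h\ell}X_te^{\ii t\lambda_j'}\bigg|^2 .
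$$
Their Theorem 1 gives the limit law of \eqref{stat} for all $d\in(-1/2,3/2)$. Its proof takes the limit of the numerators from a companion paper \citep[Theorem 2.1]{OHPa}, and bounds the variance of the denominators by a fourth moment expansion. Both parts have antecedents. The periodogram at fixed Fourier frequencies was studied by \citet{TH} and, beyond the stationary range, by \citet{HR}. For $|d|<1/2$, \citet{RMSF} computed and bounded the covariances between the Fourier transforms of different epochs, which do not vanish in the limit when $d\ne0$.

We keep the separation into numerators and denominators, and prove both limits from the definition of the process. The main simplification is that the denominators need no estimate on the process beyond the central limit theorem. By subadditivity, an average over $m$ epochs is controlled by an average over a \emph{fixed} number of epochs, and these can be replaced by their Gaussian limit.

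The tools are classical. Computing variances by integrating a variogram against measures of mass zero is the method of \citet{Matheron}. For $d\neq1/2$ our central limit theorem is a version, for linear functionals, of the convergence to fractional Brownian motion \citep{Davydov}; \citet{MW} use that convergence for trigonometric averages. Lindeberg's condition is checked by the differencing argument of \citet[Theorem 18.6.5]{IL}; see \citet{PU} and \citet{ADGK} for extensions. Positivity of the limiting variances follows \citet{Schoenberg}. The treatment of the denominators combines the grouping in Fekete's subadditive lemma with the use of positive parts in Scheff\'e's lemma.

Throughout, $n=m\ell$, and $m$ and $\ell$ both tend to infinity, at arbitrary rates. Section 2 states the theorem and four propositions. Section 3 compares the argument with the original one, and Section 4 gives the proofs.

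\section{Main results}
Let $(\epsilon_u)_{u\in\mathbb Z}$ be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$, and let
\begin{equation}\label{linear}
Y_t=\sum_{j=0}^\infty a_j\epsilon_{t-j},\qquad \sum_{j=0}^\infty a_j^2<\infty .
\end{equation}

\begin{defi}\label{def}
For $-1/2\le\theta<1/2$, the process \eqref{linear} is $I(\theta)$ if, with a constant $c\ne0$,
\begin{align*}
&\textstyle\sum_j|a_j|<\infty\ \text{ and }\ \sum_ja_j\ne0 &&\text{when }\theta=0,\\
&a_j\sim c\,j^{\theta-1} &&\text{when }0<\theta<1/2,\\
&\textstyle a_j\sim c\,j^{\theta-1}\ \text{ and }\ \sum_ja_j=0 &&\text{when }-1/2\le\theta<0.
\end{align*}
For $1/2\le d<3/2$, a process is $I(d)$ if its increments are $I(d-1)$.
\end{defi}

From now on $(X_t)$ is $I(d)$ with $-1/2<d<3/2$. We put $\theta=d$ and $Y_t=X_t$ if $d<1/2$, and $\theta=d-1$ and $Y_t=X_t-X_{t-1}$ if $d\ge1/2$. In both cases $(Y_t)$ is $I(\theta)$. Let
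$$
v(x)=|x|^{2\theta+1}\quad\text{if }\theta>-1/2,\qquad v(x)=\log|x|\quad\text{if }\theta=-1/2 .
$$
Let $\Sigma(d)$ be block diagonal, with two $s\times s$ blocks $\Sigma^{(c)}$ and $\Sigma^{(s)}$. For $d\ge1/2$ their entries are
\begin{equation}\label{Sig1}
\begin{split}
\Sigma^{(c)}_{ij}&=-\frac12\int_{[0,1]^2}\cos(2\pi ix)\cos(2\pi jy)\,v(x-y)\,dx\,dy,\\
\Sigma^{(s)}_{ij}&=-\frac12\int_{[0,1]^2}\sin(2\pi ix)\sin(2\pi jy)\,v(x-y)\,dx\,dy,
\end{split}
\end{equation}
and for $d<1/2$ they are
\begin{equation}\label{Sig2}
\begin{split}
\Sigma^{(c)}_{ij}&=-a_{ij}(d)-2\pi^2ij\int_{[0,1]^2}\sin(2\pi ix)\sin(2\pi jy)\,v(x-y)\,dx\,dy,\\
\Sigma^{(s)}_{ij}&=-2\pi^2ij\int_{[0,1]^2}\cos(2\pi ix)\cos(2\pi jy)\,v(x-y)\,dx\,dy,
\end{split}
\end{equation}
where $a_{ij}(d)=1-(2d+1)\int_0^1x^{2d}(\cos(2\pi ix)+\cos(2\pi jx))\,dx$. Let $D(d)$ be the diagonal matrix with $D_{jj}=D_{j+s,j+s}=\Sigma^{(c)}_{jj}+\Sigma^{(s)}_{jj}$ for $1\le j\le s$.

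\begin{thm}\label{Th1}
For every $I(d)$ process with $-1/2<d<3/2$, the matrix $D(d)$ is invertible and
$$
Q_{n,m}(s,d)\overset{\mathcal D}{\longrightarrow}\sum_{i=1}^{2s}\zeta_i(d)\,Q_i .
$$
Here $\zeta_1(d),\ldots,\zeta_{2s}(d)$ are the eigenvalues of $\Sigma(d)D^{-1}(d)$, and $Q_1,\ldots,Q_{2s}$ are independent $\chi^2(1)$ variables.
\end{thm}

\begin{remark}
This contains Theorem 1 of \citet{OHPb}, which also assumes $\E\epsilon_0^4<\infty$ and, for $\theta<0$, the rate $a_j=c\,j^{\theta-1}(1+O(j^{-1}))$. Their matrix $\Sigma(d)$ is ours times a nonzero scalar (in their notation, $\delta(\theta)$ if $d\le1/2$ and $-\delta(\theta)$ if $d>1/2$), which cancels in $\Sigma(d)D^{-1}(d)$. Two conventions are implicit in their statement and explicit in \citet{OHPa}: the condition for negative $\theta$ applies at $\theta=-1/2$, and $\sum_j a_j\ne0$ when $\theta=0$. Without the latter, their $D(d)$ is zero.
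\end{remark}

Let $S_0=0$, $S_k=Y_1+\cdots+Y_k$ and $V(k)=\E S_k^2$. The three conditions of Definition \ref{def} are used only to obtain the following fact.

\begin{prop}\label{growth}
There is $b>0$ such that $V(k)-V(k-1)\sim b\,k^{2\theta}$ as $k\to\infty$.
\end{prop}

For $|\theta|<1/2$ this is a standard computation \citep[Chapter 3]{GKS}. For $\theta=-1/2$ it sharpens the logarithmic growth of $V$ found in \citet[Proposition 2.1]{OHPa}.

Call a finite real signed measure $\mu$ \emph{admissible} if it has compact support in $[0,\infty)$ and total mass zero and if, when $\theta=-1/2$, it has a bounded density. Admissible measures form a vector space, on which we define
$$
T_n(\mu)=n^{-\theta-1/2}\int S_{\lceil nx\rceil}\,\mu(dx),\qquad
B(\mu,\mu')=-\frac12\iint v(x-y)\,\mu(dx)\,\mu'(dy).
$$
The double integral converges absolutely. We shall often use that \emph{a function of $x$ alone, or of $y$ alone, integrates to zero against $\mu(dx)\mu'(dy)$}. Put $\kappa=b/(2\theta+1)$ if $\theta>-1/2$, and $\kappa=b$ if $\theta=-1/2$.

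\begin{prop}\label{clt}
If $\mu$ is admissible, then $\E\,T_n(\mu)^2\to\kappa B(\mu,\mu)$ and
$T_n(\mu)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\kappa B(\mu,\mu))$.
\end{prop}

Since $T_n$ is linear, the Cram\'er--Wold device gives joint convergence for finitely many admissible measures, to a centred Gaussian vector with covariances $\kappa B(\mu,\mu')$. Let $\tau_h\mu$ be the image of $\mu$ under $x\mapsto x+h$.

\begin{prop}\label{lln}
If $\mu$ is admissible and supported in $[0,1]$, then, as $m,\ell\to\infty$,
$$
\frac1m\sum_{h=0}^{m-1}T_\ell(\tau_h\mu)^2\longrightarrow\kappa B(\mu,\mu)\qquad\text{in }L^1 .
$$
\end{prop}

The Fourier transforms correspond to the following complex measures on $[0,1]$, where $\delta_0$ and $\delta_1$ are Dirac masses:
\begin{equation}\label{nu}
\nu_j=\nu_j^{(c)}+\ii\,\nu_j^{(s)}=
\begin{cases}
\delta_1-\delta_0-2\pi\ii j\,e^{2\pi\ii jx}\,dx,&d<1/2,\\
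e^{2\pi\ii jx}\,dx,&d\ge1/2 .
\end{cases}
\end{equation}
Their real and imaginary parts $\nu_j^{(c)}$ and $\nu_j^{(s)}$ are nonzero and admissible.

\begin{prop}\label{gram}
(i) $B(\mu,\mu)>0$ for every admissible $\mu\ne0$.\\
(ii) $\Sigma(d)$ is the Gram matrix of $\nu_1^{(c)},\ldots,\nu_s^{(c)},\nu_1^{(s)},\ldots,\nu_s^{(s)}$ for the form $B$.
\end{prop}

\section{Comparison with the original proof}
Section 4.1 of \citet{OHPb} starts from the asymptotic normality of the Fourier transforms and the convergence of their covariance matrix, both taken from the companion paper. Here these facts are proved: they follow from Propositions \ref{growth}, \ref{clt} and \ref{gram} and identity \eqref{dft} below.

The work done in that section is replaced by Proposition \ref{lln}. The original argument expands the covariance of two squared transforms in the innovations. It then bounds the resulting arrays of coefficients on three ranges of the index, uniformly in the length of the epochs and in the distance between them. This is written out for the cosine terms with $0<|d|<1/2$, and is to be adapted to the other cases. Our proof of Proposition \ref{lln} has no coefficients, no uniform estimate and no distinction of cases. It gives convergence of the denominators in $L^1$ rather than $L^2$, which is all that the theorem requires.

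\section{Proofs}
The letter $C$ denotes positive constants that do not depend on $n$, $k$ or the variables of integration. We set $a_j=0$ for $j<0$, $A_j=\sum_{i\le j}a_i$ and $\gamma(h)=\E\,Y_0Y_h=\sigma^2\sum_ja_ja_{j+h}$. By the Cauchy--Schwarz inequality, $\gamma(h)\to0$ as $h\to\infty$.

\subsection{Proof of Theorem \ref{Th1}}
\begin{proof}
We first check that
\begin{equation}\label{dft}
T_n(\nu_j)=\frac{r_{n,j}}{n^{d+1/2}}\sum_{k=1}^nX_ke^{\ii k\lambda_j},\qquad\text{with deterministic }r_{n,j}\to1 .
\end{equation}
If $d<1/2$, the coefficient of $X_k$ in $\int S_{\lceil nx\rceil}\nu_j(dx)$ is $\nu_j\big((\frac{k-1}n,1]\big)=e^{\ii(k-1)\lambda_j}$, so $r_{n,j}=e^{-\ii\lambda_j}$. If $d\ge1/2$, then $S_k=X_k-X_0$, and $X_0$ disappears because $\nu_j$ has mass zero. The coefficient of $X_k$ is then $\nu_j\big((\frac{k-1}n,\frac kn]\big)$, which gives $r_{n,j}=(1-e^{-\ii\lambda_j})/(\ii\lambda_j)$.

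For a measure $\mu$ of mass zero on $[0,1]$ and an integer $h\ge0$,
\begin{equation}\label{shift}
T_\ell(\tau_h\mu)=\ell^{-\theta-1/2}\int\big(S_{h\ell+\lceil\ell x\rceil}-S_{h\ell}\big)\,\mu(dx).
\end{equation}
Thus $T_\ell(\tau_h\mu)$ is $T_\ell(\mu)$ computed from the process shifted by $h\ell$. Applying \eqref{dft} to the whole sample and to each epoch, and using $n=m\ell$, we get for $\ell>s$
$$
Q_{n,m}(s,d)=\sum_{j=1}^s\left|\frac{r_{\ell,j}}{r_{n,j}}\right|^2
\frac{T_n(\nu_j^{(c)})^2+T_n(\nu_j^{(s)})^2}
{\frac1m\sum_{h=0}^{m-1}\big[T_\ell(\tau_h\nu_j^{(c)})^2+T_\ell(\tau_h\nu_j^{(s)})^2\big]} .
$$
By Propositions \ref{lln} and \ref{gram}, the $j$th denominator tends in probability to $\kappa D_{jj}>0$. By Propositions \ref{clt} and \ref{gram}, the $2s$ variables $T_n(\nu_j^{(c)})$, $T_n(\nu_j^{(s)})$ converge jointly to $\sqrt\kappa\,Z$, where $Z$ has law $\mathcal N(0,\Sigma(d))$. Slutsky's lemma gives $Q_{n,m}(s,d)\overset{\mathcal D}{\longrightarrow}\|D^{-1/2}Z\|^2$. The covariance matrix $D^{-1/2}\Sigma D^{-1/2}$ of $D^{-1/2}Z$ has the same eigenvalues as $\Sigma D^{-1}$, and diagonalizing it in an orthonormal basis gives the stated law.
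\end{proof}

\subsection{Proof of Proposition \ref{growth}}
\begin{proof}
We have $V(k)-V(k-1)=\sum_{|h|<k}\gamma(h)$. If $\theta\le0$, then $(a_j)$ is absolutely summable, and so
\begin{equation}\label{tail}
V(k)-V(k-1)=\sum_{h\in\mathbb Z}\gamma(h)-2\sum_{h\ge k}\gamma(h)
=\sigma^2\Big(\sum_{j\ge0}a_j\Big)^2-2\sigma^2\sum_{j\ge0}A_ja_{j+k}.
\end{equation}
The last sum tends to zero because $(A_j)$ is bounded. This settles the case $\theta=0$.

Let $\theta\ne0$. If $x_j\sim\xi j^\alpha$ with $-1<\alpha<\min(0,-\theta)$, then
\begin{equation}\label{beta}
k^{-\alpha-\theta}\sum_{j\ge0}x_ja_{j+k}
=\int_0^\infty\frac{x_{\lfloor kt\rfloor}}{k^\alpha}\,\frac{a_{\lfloor kt\rfloor+k}}{k^{\theta-1}}\,dt
\longrightarrow\xi c\int_0^\infty t^\alpha(1+t)^{\theta-1}dt .
\end{equation}
Indeed, $|x_j|\le C(j+1)^\alpha$ and $|a_j|\le C(j+1)^{\theta-1}$, so the integrand is dominated by the integrable function $Ct^\alpha(1+t)^{\theta-1}$.

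If $\theta>0$, take $x_j=a_j$ in \eqref{beta}. This gives $\gamma(k)\sim Ck^{2\theta-1}$, and the result follows by summation. If $\theta<0$, take $x_j=-A_j=\sum_{i>j}a_i\sim(c/|\theta|)j^\theta$, and use \eqref{tail}, whose first term is now zero.
\end{proof}

\subsection{Proof of Proposition \ref{clt}}
\begin{proof}
For $x,y$ in the support of $\mu$, let $k_n=|\lceil nx\rceil-\lceil ny\rceil|$. It differs from $n|x-y|$ by less than $1$.

\medskip\noindent{\bf Variance.} Since $2\,\E S_pS_q=V(p)+V(q)-V(|p-q|)$ and $\mu$ has mass zero,
\begin{equation}\label{var}
\E\,T_n(\mu)^2=-\frac12\iint n^{-2\theta-1}V(k_n)\,\mu(dx)\,\mu(dy).
\end{equation}
If $\theta>-1/2$, Proposition \ref{growth} gives $V(k)\sim\kappa k^{2\theta+1}$, so the integrand converges boundedly to $\kappa v(x-y)$.

If $\theta=-1/2$, replace $V(k_n)$ by $V(k_n)-V(n)$, which does not change the integral. Proposition \ref{growth} reads $V(k)-V(k-1)\sim\kappa\log\frac{k+1}k$. Summing between $n$ and $k_n$, we obtain for $x\ne y$
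$$
V(k_n)-V(n)\to\kappa\log|x-y|,\qquad
|V(k_n)-V(n)|\le C\Big|\log\frac{k_n+1}{n+1}\Big|\le C\big(1+\big|\log|x-y|\big|\big),
$$
because $|x-y|/2\le(k_n+1)/(n+1)\le|x-y|+1$. As $\mu$ has a bounded density, dominated convergence applies. In both cases \eqref{var} tends to $\kappa B(\mu,\mu)$.

\medskip\noindent{\bf Normality.} From $S_k=\sum_u(A_{k-u}-A_{-u})\epsilon_u$ we get
$$
T_n(\mu)=\sum_{u\in\mathbb Z}w_{n,u}\epsilon_u,\qquad w_{n,u}=n^{-\theta-1/2}\int A_{\lceil nx\rceil-u}\,\mu(dx),
$$
and we have just shown that $\sigma^2\sum_uw_{n,u}^2\to\kappa B(\mu,\mu)$. Since $A_j-A_{j-1}=a_j$,
$$
\sigma^2\sum_u(w_{n,u}-w_{n,u+1})^2=n^{-2\theta-1}\iint\gamma(k_n)\,\mu(dx)\,\mu(dy)\longrightarrow0 .
$$
For $\theta>-1/2$ the limit holds because $\gamma$ is bounded. For $\theta=-1/2$ it holds because $\gamma(k_n)\to0$ boundedly outside the diagonal, which is a null set. By telescoping and the Cauchy--Schwarz inequality,
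$$
M_n^2:=\sup_uw_{n,u}^2\le\sum_u|w_{n,u}^2-w_{n,u+1}^2|
\le2\Big(\sum_uw_{n,u}^2\Big)^{1/2}\Big(\sum_u(w_{n,u}-w_{n,u+1})^2\Big)^{1/2}\to0 .
$$
Hence, for every $\eta>0$,
$$
\sum_u\E\big[w_{n,u}^2\epsilon_u^2\,\mathbf 1_{\{|w_{n,u}\epsilon_u|>\eta\}}\big]
\le\E\big[\epsilon_0^2\,\mathbf 1_{\{M_n|\epsilon_0|>\eta\}}\big]\sum_uw_{n,u}^2\to0 .
$$
This is Lindeberg's condition. His theorem, applied after discarding a tail of the series with variance at most $1/n$, concludes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{lln}}
\begin{proof}
Write $U_h=T_\ell(\tau_h\mu)$. By \eqref{shift}, the sequence $(U_h)_{h\ge0}$ is strictly stationary for each $\ell$. Fix $K\ge1$. By Proposition \ref{clt}, as $\ell\to\infty$, $(U_0,\ldots,U_{K-1})$ converges in law to a centred Gaussian vector $(G_0,\ldots,G_{K-1})$ with $\E\,G_hG_{h'}=\rho(|h-h'|)$, where
$$
\rho(h)=-\frac\kappa2\iint v(h+x-y)\,\mu(dx)\,\mu(dy).
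$$
For $h\ge2$ we may subtract $v(h)+v'(h)(x-y)$ from the integrand. Taylor's formula then gives $\rho(h)=O(h^{2\theta-1})$, so $\rho(h)\to0$.

Let $R_m=\sum_{h=0}^{m-1}(\rho(0)-U_h^2)$. We must show that $\E|R_m|/m\to0$. Cut this sum into $\lfloor m/K\rfloor$ groups of $K$ consecutive terms, and fewer than $K$ remaining terms. Each group has the law of $R_K$, and each remaining term is at most $\rho(0)$. Since $x^+=\max(x,0)$ is subadditive,
$$
\frac{\E R_m^+}m\le\frac{\E R_K^+}K+\frac{K\rho(0)}m .
$$
Now $R_K^+$ is a continuous function of $(U_0,\ldots,U_{K-1})$ with values in $[0,K\rho(0)]$, so its expectation converges. Using $\mathrm{Cov}(G_h^2,G_{h'}^2)=2\rho(|h-h'|)^2$, we obtain
$$
\limsup_{m,\ell\to\infty}\frac{\E R_m^+}m
\le\frac1K\,\E\Big|\sum_{h=0}^{K-1}(\rho(0)-G_h^2)\Big|
\le\Big(\frac4K\sum_{h=0}^{K-1}\rho(h)^2\Big)^{1/2}.
$$
Letting $K\to\infty$ gives $\E R_m^+/m\to0$. Finally $|R_m|=2R_m^+-R_m$, and $\E R_m/m=\rho(0)-\E U_0^2\to0$ by Proposition \ref{clt}.
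\end{proof}

\subsection{Proof of Proposition \ref{gram}}
\begin{proof}
(i) There is $C>0$ such that, for $x\ne0$,
$$
v(x)-v(1)=C\int_0^\infty\big(e^{-t}-e^{-tx^2}\big)\,t^{-\theta-3/2}\,dt .
$$
Indeed, both sides are even, vanish at $1$, and have a positive multiple of $x^{2\theta}$ as derivative on $(0,\infty)$. If $\theta>-1/2$, the identity extends to $x=0$ by monotone convergence. For fixed $x$ the integrand has constant sign, so the absolute convergence of $B(\mu,\mu)$ justifies Fubini's theorem:
$$
B(\mu,\mu)=\frac C2\int_0^\infty\Big(\iint e^{-t(x-y)^2}\mu(dx)\,\mu(dy)\Big)\,t^{-\theta-3/2}\,dt .
$$
The inner integral equals $(4\pi t)^{-1/2}\int_{\mathbb R}|\widehat\mu(z)|^2e^{-z^2/(4t)}dz$, where $\widehat\mu(z)=\int e^{\ii zx}\mu(dx)$. It is positive when $\mu\ne0$.

(ii) The reflection $x\mapsto1-x$ preserves $B$. It fixes one of the families $(\nu_j^{(c)})$, $(\nu_j^{(s)})$ and changes the sign of the other. Hence $B(\nu_i^{(c)},\nu_j^{(s)})=0$. For $d\ge1/2$, the diagonal blocks are \eqref{Sig1} by definition.

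For $d<1/2$, we have $\nu_j^{(s)}=-2\pi j\cos(2\pi jx)\,dx$, which gives $\Sigma^{(s)}$ in \eqref{Sig2}. Also $\nu_j^{(c)}=\Delta+\omega_j$, with $\Delta=\delta_1-\delta_0$ and $\omega_j=2\pi j\sin(2\pi jx)\,dx$. Here $B(\Delta,\Delta)=1$, and reflection followed by an integration by parts gives
$$
B(\Delta,\omega_j)=\int_0^1x^{2d+1}\,\omega_j(dx)=-1+(2d+1)\int_0^1x^{2d}\cos(2\pi jx)\,dx .
$$
Therefore $B(\nu_i^{(c)},\nu_j^{(c)})=-a_{ij}(d)+B(\omega_i,\omega_j)=\Sigma^{(c)}_{ij}$.
\end{proof}

\end{document}
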